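# A Finite Criterion for the Modal-Temporal Definability of First-Order Functional Properties over Linear Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Burrieza determined which of nine properties of functions are definable in the modal-temporal language $L_{T\times W}$. For linearly ordered flows, we give an exact criterion that covers every property of a partial function between two flows expressible by a first-order sentence. It applies to the minimal, uniform-domain, indexed and unrestricted multiflow semantics, under both readings of the temporal operators.

Such a property is definable by a set of formulas if and only if finitely many explicit diagrams, each incompatible with the property, witness all its failures at first-order definable cuts. Consequently one formula (one schema, in the indexed language) always suffices. There is an algorithm that halts exactly on the definable properties and returns a defining formula. This is optimal, since the definability problem is $\Sigma^0_1$-complete.

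Without the first-order assumption, still over linear orders, we show that the minimal, uniform-domain and indexed semantics define the same properties: those given by omitting a set of diagrams.

## 1 Introduction

The language $L_{T\times W}$ combines Prior's operators $G,H$ with a modality $\Box$ that follows partial functions between flows of time. Burrieza and de Guzmán [4] used this semantics to express properties of those functions, and an indexed variant was studied in [5].

Burrieza [3] recently classified nine properties, including totality, injectivity and monotonicity, over five types of order. In unrestricted *multiflow* frames only totality and surjectivity are definable, and only over linear orders. More properties become definable if frames are minimal, if domains are uniform, or if modalities are indexed. The three remedies give the same classification.

These results proceed one property at a time, and leave open the question behind them: *which properties of a function can the language define?* Over strict linear orders all nine are definable in minimal frames, so there the list does not locate the boundary at all.

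General modal theory does not supply a finite criterion. The Goldblatt–Thomason theorem [9] relies on ultrafilter extensions, and the first-order sentences preserved under these are not recursively enumerable [6]. Moreover, that theorem produces a possibly infinite set of formulas. Relative to a class of frames, a first-order property can be definable by a set of formulas and by no single one. Zeng [14, Theorem 6.3] gives an example for finite frames and the universal modality.

We address the question for linear orders in two stages. First, we introduce *diagrams*. A diagram divides the source and target of a function by finitely many cuts, and states how images of the resulting intervals intersect and where they accumulate. In each of the three restricted semantics, a property is definable exactly when it is given by omitting diagrams (Theorem 3.2). The equivalence of minimal and indexed definability is already in the appendix of [3]. The comparison with uniform domains is verified there for the nine properties.

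Second, we prove the main result, which also covers multiflow frames (Theorem 4.2). If a first-order property is definable, then finitely many diagrams suffice, and their cuts can be taken to be first-order definable. Every definable first-order property therefore has a finite certificate, from which a defining formula can be read off. The definability problem is $\Sigma^0_1$-complete (Theorem 4.7).

The difficulty is that valuations can use arbitrary cuts, which first-order compactness does not control. We first pass to a model in which definable and undefinable cuts have different cofinalities. This lets us replace certain undefinable witnesses by definable ones. We then return to a countable model and move the remaining undefinable cuts into general position by an automorphism.

Several ingredients have precedents:

- Dividing a linear temporal model into finitely many intervals is standard [13].
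- On finite orders, diagrams resemble mesh patterns [2].
- The uncountable model adapts the construction of rather classless models of arithmetic from chains of conservative extensions [10]; see also [12].
- The category argument is of the kind used in local definability theory [11].
- Modal definability over all frames is undecidable by Chagrova's theorem [7], and our lower bound uses relativisation in the manner of [1].

Section 2 fixes the setting. Section 3 treats arbitrary properties and Section 4 first-order ones. Section 5 concludes. The Appendix proves two lemmas that involve no modal logic.

## 2 The Language $L_{T\times W}$: Syntax, Semantics and Functional Properties

### 2.1 Order-theoretic preliminaries

A *flow* is a nonempty linear order. We write $a{\downarrow}=\{x\mid x\le a\}$, $a{\downarrow^*}=\{x\mid x<a\}$ and $a{\uparrow^*}=\{x\mid x>a\}$. The downward closure of $X$ is $X{\downarrow}$.

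A *cut* is a downward closed subset of a flow, possibly empty or the whole flow. If a cut $c$ is nonempty and has no last point, we call $c^-$ a *limit*, with *neighbourhoods* $c\cap a{\uparrow^*}$ for $a\in c$. If its complement is nonempty and has no first point, $c^+$ is a limit, with neighbourhoods $a{\downarrow^*}\setminus c$ for $a\notin c$.

A set *approaches* a limit if it meets every neighbourhood. It then meets each of them in an infinite set. If a finite union approaches a limit, so does one of its members.

A *region* over a family of cuts is a Boolean combination of them, hence a finite union of intervals. For a finite family, the minimal nonempty regions are intervals, called *blocks*.

**Lemma 2.1 (Splitting).** *Let $(\mathcal C_i)_{i\in I}$ be a countable family of nonempty chains of sets under inclusion, and let $K\in\mathbb N$. Suppose that at most $K$ of the chains have a finite member, and that every finite member has at least $K$ elements. Then there are pairwise disjoint sets $W_i\subseteq\bigcup\mathcal C_i$ such that $W_i$ meets every member of $\mathcal C_i$.*

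The proof is in Appendix A.1. In particular, a set approaching a limit splits into two sets that approach it.

### 2.2 Syntax and semantics

Formulas are built from propositional variables with Boolean connectives and $\Box,G,H$. The duals of these operators are $\Diamond,F,P$. Put $\mathsf U\varphi=H\varphi\wedge\varphi\wedge G\varphi$ and $\mathsf E\varphi=\neg\mathsf U\neg\varphi$.

A *frame* consists of pairwise disjoint flows $T_w$ $(w\in W)$ and partial functions $f_{ww'}\colon T_w\rightharpoonup T_{w'}$ with nonempty domains, at most one for each pair $(w,w')$. Let $\mathcal F_w$ be the set of functions with source $T_w$. The formula $\Box\varphi$ holds at $t\in T_w$ if $\varphi$ holds at $f(t)$ for every $f\in\mathcal F_w$ defined at $t$.

Under the *strict* reading, $G$ and $H$ quantify over the later and the earlier points of the flow. Under the *standard* reading they include the present point. These two readings cover all the linear cases of [3]. **We fix either reading throughout.** In both, $\mathsf U$ quantifies over the whole current flow.

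A frame is *minimal* if it has at most two flows and at most one function. It is *U-Dom* if, for each $w$, the members of $\mathcal F_w$ have the same domain. The *multiflow* setting admits all frames. This gives three classes
$$\mathbb K_{\min}\subseteq\mathbb K_{\mathrm{UD}}\subseteq\mathbb K_{\mathrm{all}}.$$
In an *indexed* frame, the targets of the functions are labelled by indices from a fixed nonempty set. The indexed language replaces $\Box$ by operators $[i]$, each following only the function with target $T_i$.

### 2.3 Functional properties and definability

A *map* is a two-sorted structure $\mathfrak m=(A,B,f)$, where $A,B$ are flows and $f\colon A\rightharpoonup B$ has nonempty domain. We also regard it as a minimal frame. Each function of a frame gives a map; for $f_{ww}$ we use two disjoint copies of $T_w$.

**Definition 2.2.** A *functional property* $\mathcal P$ is a class of maps closed under isomorphism. It is *first-order* if it is given by one first-order sentence about the two orders and the graph of $f$. A frame *has* $\mathcal P$ if all its functions do. The property is *definable in* $\mathbb K$ if some set of formulas is valid in exactly those frames of $\mathbb K$ that have $\mathcal P$.

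The nine properties of [3] are first-order functional properties. Properties that identify source and target, such as having a fixed point, are outside this definition.

## 3 Definability of Arbitrary Functional Properties

### 3.1 Diagrams

We use symbols for cuts of the source and for cuts of the target. Below, $R,R_i$ are Boolean combinations of source symbols, $S$ is a Boolean combination of target symbols, and $Z$ is of either kind. The letter $e$ stands for $c^-$ or $c^+$, where $c$ is a symbol, and $k,\ell\ge1$.

**Definition 3.1.** A *condition* is a statement of one of the following forms.

- **(C1)** $Z=\varnothing$, or $Z\ne\varnothing$.
- **(C2)** $|Z|\le1$. This form is allowed only under the strict reading.
- **(C3)** $R\subseteq\operatorname{Dom}f$.
- **(C4)** $S\cap f(R_1)\cap\dots\cap f(R_\ell)=\varnothing$.
- **(C5)** $e$ is a limit of the source, and $A\setminus\operatorname{Dom}f$ approaches it.
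- **(C6)** $e$ is a limit of the source, and $|f(N)\cap(S\setminus f(R))|\ge k$ for each neighbourhood $N$ of $e$.
- **(C7)** $e$ is a limit of the target, and $|N\cap(S\setminus f(R))|\ge k$ for each neighbourhood $N$ of $e$.

A *diagram* is a finite set of symbols with a finite set of conditions on them. A map *realises* it if the symbols can be interpreted by cuts so that the conditions hold.

Each condition is a first-order statement about the map and the cuts.

**Theorem 3.2 (Arbitrary properties).** *Over linear orders, the following are equivalent for every functional property $\mathcal P$.*

1. *$\mathcal P$ is the class of maps realising no member of some set of diagrams.*
2. *$\mathcal P$ is definable in minimal frames.*
3. *$\mathcal P$ is definable in U-Dom frames.*
4. *$\mathcal P$ is definable in indexed frames, in the indexed language.*

*The equivalence also holds with a finite set in (1), a single formula in (2) and (3), and a single schema in (4).*

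The theorem follows from Lemmas 3.5–3.7, as shown in Section 3.4. We first illustrate both sides of the boundary.

**Example 3.3 (Continuity).** Under the strict reading, (C1) and (C2) can say that two cuts enclose exactly one point. A function is discontinuous at $a$, for the order topologies, exactly when there is $b\ne f(a)$ with the following property: the points sent to $b$ or beyond, on the side away from $f(a)$, approach $(a{\downarrow^*})^-$ or $(a{\downarrow})^+$. This gives four diagrams, using (C6) with $k=1$. So continuity satisfies Theorem 3.2 under the strict reading.

**Example 3.4 (Boundedness).** Suppose $B$ has no last point. Every diagram realised by $(A,B,f)$ is then realised by $(A,B+\omega,f)$. To see this, replace the cut $B$, if it is used, by $B+\omega$, and keep the other cuts. Only the last target block changes. It was already infinite, and it gains only points outside the range, so all conditions persist. Hence "the range has an upper bound" is undefinable under both readings, even in minimal frames.

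### 3.2 From diagrams to formulas

To cover multiflow frames later, we interpret conditions in more general structures.

A *fan* is a frame consisting of a source flow, a nonempty family of other flows $B_j$, and one function $f_j$ from the source to each $B_j$. A *bundle* is a fan with a function $\operatorname{val}$ from $\bigcup_jB_j$ onto a set of *values*, such that all images of a source point $x$ have the same value. We denote this value by $g(x)$, so that $\operatorname{Dom}g=\bigcup_j\operatorname{Dom}f_j$.

In a bundle, a source symbol denotes a cut. A target symbol denotes a set of values whose preimage in each $B_j$ is a cut. Thus a target region can be read as a set of values or as a subset of each $B_j$. Conditions are read as follows.

- Conditions (C1) and (C2) on target regions must hold in every $B_j$.
- In (C3)–(C6), $g$ replaces $f$.
- Condition (C7) says that in every $B_j$, $e$ is a limit and $|\operatorname{val}(N)\cap(S\setminus g(R))|\ge k$ for each neighbourhood $N$.

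A bundle *strongly realises* $D$ if some interpretation satisfies $D$, with each condition (C7) of $D$ holding for every $k$. A map is a bundle with $\operatorname{val}$ the identity. For maps, realisation and strong realisation coincide.

We now use disjoint sets of *source* and *target* propositional variables, which include the cut symbols. Write $\mathsf T\beta$ for $\mathsf U\Box\beta$, and put
$$\operatorname{App}(c^-,\chi)=\mathsf Ec\wedge\mathsf U\bigl(c\to F(c\wedge\chi\wedge u)\wedge F(c\wedge\chi\wedge\neg u)\bigr).$$
Here $u$ is a variable of the same kind as $c$, fresh at each use. Define $\operatorname{App}(c^+,\chi)$ with $\neg c$ and $P$ in place of $c$ and $F$. In the following table the $q_i$ are target variables private to the condition.

| Item | Formula |
|---|---|
| symbol $c$ | $\mathsf U(c\to Hc)$ |
| (C1) | $\mathsf U\neg Z$, respectively $\mathsf EZ$ |
| (C2) | $\mathsf U(Z\to G\neg Z)$ |
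| (C3) | $\mathsf U(R\to\Diamond\top)$ |
| (C4) | $\bigwedge_i\mathsf U(R_i\to\Box q_i)\wedge\mathsf{TU}\neg(S\wedge q_1\wedge\dots\wedge q_\ell)$ |
| (C5) | $\operatorname{App}(e,\Box\bot)$ |
| (C6) | $\operatorname{Col}\wedge\bigwedge_{i\le k}\operatorname{App}(e,\Diamond q_i)$ |
| (C7) | $\operatorname{Col}\wedge\bigwedge_{i\le k}\mathsf T\operatorname{App}(e,q_i)$ |

The first three rows are prefixed by $\mathsf T$ when they concern the target, and
$$\operatorname{Col}=\bigwedge_{i\le k}\bigl(\mathsf{TU}(q_i\to S)\wedge\mathsf U(R\to\Box\neg q_i)\bigr)\wedge\bigwedge_{i<i'\le k}\mathsf{TU}\neg(q_i\wedge q_{i'}).$$

Let $\delta_D$ be the conjunction of the formulas for the symbols and conditions of $D$, together with $\mathsf U(\Box q\vee\Box\neg q)$ for every target variable $q$ used. A fan *accepts* $D$ if some valuation makes $\delta_D$ true in its source.

**Lemma 3.5.**

1. *A map that realises $D$ accepts $D$.*
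2. *Let $\Delta$ be a set of symbols and conditions. Suppose one valuation on a fan makes $\delta_D$ true in the source for every diagram $D\subseteq\Delta$. Then the fan carries a bundle satisfying $\Delta$.*
3. *If a U-Dom fan accepts $D$, each of its functions realises $D$.*

*Proof.* (1) Interpret the symbols by the given cuts. For (C4), interpret $q_i$ by $f(R_i)$. For (C6) and (C7), obtain $q_1,\dots,q_k$ by applying Lemma 2.1 to $k$ copies of the chain of sets counted in the condition. Obtain each $u$ by splitting the relevant approaching set in two. The formulas $\mathsf U(\Box q\vee\Box\neg q)$ hold in every map.

(2) Let $\operatorname{val}(z)$ be the set of target variables that occur in these formulas and hold at $z$. The conjuncts $\mathsf U(\Box q\vee\Box\neg q)$ make this a bundle.

Under either reading, $\operatorname{App}(e,\chi)$ implies that $e$ is a limit approached by the points satisfying $\chi$, because its two witnesses are distinct. In (C4), every value in $g(R_i)$ contains $q_i$. The formula $\operatorname{Col}$ implies that a value containing some $q_i$ lies in $S\setminus g(R)$ and contains no other $q_{i'}$. The conditions follow.

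(3) Form the bundle of (2). Uniformity of domains gives $g=\operatorname{val}\circ f_j$ for each $j$, so (C1)–(C5) pass to $f_j$. A point of $B_j$ with value in $S\setminus g(R)$ lies in $S\setminus f_j(R)$, and distinct values come from distinct points. This gives (C6) and (C7). ∎

A *fan of* a frame $\Sigma$ is the fan formed by a nonempty subset of some $\mathcal F_w$. If this subset contains $f_{ww}$, a separate copy of $T_w$ serves as its target. For a fresh variable $s$, let
$$\delta_D^s=\mathsf E\Diamond s\wedge\mathsf U\Box(s\to\mathsf Us)\wedge\delta'_D,$$
where $\delta'_D$ results from $\delta_D$ by replacing each $\Box\psi$ by $\Box(s\to\psi)$ and each $\Diamond\psi$ by $\Diamond(s\wedge\psi)$.

**Lemma 3.6 (Selection).** *The formula $\delta^s_D$ is satisfiable in $\Sigma$ if and only if some fan of $\Sigma$ accepts $D$.*

*Proof.* Suppose $\delta_D^s$ holds in $T_w$. Consider the members of $\mathcal F_w$ whose targets satisfy $s$ throughout. By the first two conjuncts they form a nonempty set, and they supply exactly the images that satisfy $s$. Since $\Box$ and $\Diamond$ are not nested in $\delta_D$, their fan accepts $D$.

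Conversely, copy the valuation from an accepting fan, and make $s$ true exactly on its targets. Source and target variables are distinct, so no conflict arises if $T_w$ is itself a target. ∎

### 3.3 From formulas to diagrams

**Lemma 3.7 (Transfer).** *For every formula $\varphi$ there is a finite set $\mathcal D_\varphi$ of diagrams such that:*

1. *every map in which $\varphi$ is satisfiable realises a member of $\mathcal D_\varphi$;*
2. *$\varphi$ is satisfiable in every bundle that has at most countably many target flows and strongly realises a member of $\mathcal D_\varphi$.*

*Proof.* Let $\varphi$ hold at a point $t$ of $\mathfrak m=(A,B,f)$ under some valuation. We construct a diagram $D$ that is realised by $\mathfrak m$ and satisfies (2). Its size and its numbers $k$ will be bounded in terms of $\varphi$. Up to renaming, only finitely many diagrams arise, and these form $\mathcal D_\varphi$.

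*Step 1: the diagram.* To *name* a point $a$ is to add the cuts $a{\downarrow^*}$ and $a{\downarrow}$. Name $t$. For each subformula $G\psi$ and each of the two flows, let $X$ be the set of points of that flow where $\psi$ fails. If $X$ has a last point, name it. If $X$ is nonempty and has no last point, add the cut $c=X{\downarrow}$ and record the *demand* $(c^-,X)$. Treat the subformulas $H\psi$ symmetrically. Let $K$ be the number of demands.

For each source demand $(e,X)$, shrink $X$ so that it still approaches $e$ and one of the following holds:

- (i) $X\cap\operatorname{Dom}f=\varnothing$;
- (ii) $f$ has a constant value $y$ on $X$, in which case we name $y$;
- (iii) $X\subseteq\operatorname{Dom}f$, and no fibre of $f|_X$ approaches $e$.

The cuts are now fixed. The *profile* of $y\in B$ consists of its block and the set of source blocks that meet $f^{-1}(y)$. There are finitely many profiles. For every demand $d=(e,X)$, shrink $X$ again, keeping it approaching $e$, so that it lies in the block adjacent to $e$. In case (iii), also arrange that all points of $f(X)$ have the same profile. For a target demand, arrange this for $X$ itself.

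Choose $x_d\in X$. Put $y_d=f(x_d)$ in case (iii), and $y_d=x_d$ for a target demand. In these two cases let $S_d$ be the block of $y_d$, and let $R_d$ be the union of the source blocks disjoint from $f^{-1}(y_d)$.

The diagram $D$ states which complete Boolean combinations of the cuts are empty and which are not. It contains all true conditions (C2)–(C4) whose regions are distinct blocks, omitting (C2) under the standard reading. It also contains one condition at the limit of each demand:

- (C5) in case (i);
- (C6) with $S=\{y\}$, $R=\varnothing$ and $k=1$ in case (ii);
- (C6) with $S_d,R_d$ and $k=K$ in case (iii);
- (C7) with $S_d,R_d$ and $k=1$ for a target demand.

These hold in $\mathfrak m$. In case (iii) this is because $f(X\cap N)$ is infinite for every neighbourhood $N$.

*Step 2: a projection onto $\mathfrak m$.* Let $\mathfrak n$ be a bundle with at most countably many target flows that strongly realises $D$. By (C1), the blocks of each flow of $\mathfrak n$ correspond, in order, to those of $A$ or $B$. We define a block-preserving function $\pi$ from the points of $\mathfrak n$ to those of $\mathfrak m$.

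Call $y\in B$ *suitable* for a value $v$ if it lies in the corresponding block and $f^{-1}(y)$ meets every block met by $g^{-1}(v)$. A suitable point exists by (C1) and (C4). If $v\in S_d\setminus g(R_d)$, then $y_d$ is suitable.

Apply Lemma 2.1 to the following chains, in which $N$ ranges over the neighbourhoods in $\mathfrak n$ of the limit of $d$:

- $g(N)\cap(S_d\setminus g(R_d))$, for each demand $d$ of kind (iii);
- $\operatorname{val}(N)\cap(S_d\setminus g(R_d))$, for each target demand $d$ and each target flow.

There are at most $K$ chains of the first kind, and their members have at least $K$ elements. The members of the other chains are infinite. We obtain pairwise disjoint sets, one for each chain. Put $\rho(v)=y_d$ on the sets belonging to $d$, and elsewhere let $\rho(v)$ be any suitable point. For target points $z$, set $\pi(z)=\rho(\operatorname{val}(z))$.

Call $a\in A$ *suitable* for a source point $x$ of $\mathfrak n$ if it lies in the corresponding block, and either $f(a)=\rho(g(x))$ or both $f(a)$ and $g(x)$ are undefined. Such a point exists, by the choice of $\rho$ if $g(x)$ is defined and by (C3) otherwise.

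For each source demand $d$, the points for which $x_d$ is suitable approach the limit of $d$. In cases (i) and (ii) this follows from the condition in $D$, and in case (iii) from the choice of $\rho$. By Lemma 2.1 we can choose pairwise disjoint subsets of these sets that still approach their limits. Put $\pi(x)=x_d$ on the subset for $d$, and elsewhere let $\pi(x)$ be any suitable point.

The function $\pi$ has two properties.

- (a) A point $x$ has an image if and only if $\pi(x)$ does, and then $\pi$ sends every image of $x$ to $f(\pi(x))$.
- (b) For every demand $d$, the set $\pi^{-1}(x_d)$ approaches the limit of $d$ in each corresponding flow.

*Step 3: truth.* Pull the valuation back along $\pi$. We show by induction that each subformula of $\varphi$ holds at $z$ if and only if it holds at $\pi(z)$. The Boolean cases are immediate, and the case of $\Box$ is (a).

For $G\psi$, let $X$ be the original set where $\psi$ fails in the corresponding flow of $\mathfrak m$. By induction, $\psi$ fails exactly on $\pi^{-1}(X)$. If $X$ is empty there is nothing to prove.

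Suppose $X$ has a last point $a$. In $\mathfrak n$, the formula $\psi$ then fails throughout the block corresponding to $\{a\}$ and in no later block. Under the standard reading, $G\psi$ fails in both structures exactly on that block and the earlier ones. Under the strict reading the block is a singleton by (C2), and $G\psi$ fails in both exactly on the earlier blocks.

In the remaining case, $G\psi$ fails in $\mathfrak m$ exactly on $c=X{\downarrow}$. In $\mathfrak n$, the set $\pi^{-1}(X)$ lies in $c$, and it approaches $c^-$ by (b). So $G\psi$ again fails exactly on $c$.

The case of $H$ is symmetric. Since $t$ was named, it is in the range of $\pi$. Hence $\varphi$ is satisfiable in $\mathfrak n$. ∎

### 3.4 Proof of Theorem 3.2 and consequences

*Proof of Theorem 3.2.* Assume (1). By Lemmas 3.5 and 3.6, the formulas $\neg\delta_D^s$ define $\mathcal P$ in U-Dom frames, and hence in minimal frames. In an indexed frame, $[i]$ is the $\Box$ of the U-Dom frame obtained by keeping only the functions with target $T_i$. So the same formulas, with $[i]$ for $\Box$ and $i$ ranging over the indices, give (4).

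Each of (2)–(4) yields a set $\Gamma\subseteq L_{T\times W}$ valid in exactly the maps with $\mathcal P$. For (4), label the target by a fixed index $i$, replace $[i]$ by $\Box$, and replace $[j]\psi$ by $\top$ for $j\ne i$. By Lemma 3.7, a map has $\mathcal P$ exactly when it realises no member of $\bigcup_{\gamma\in\Gamma}\mathcal D_{\neg\gamma}$. This is (1). All these translations respect the finite versions of the statements. ∎

**Corollary 3.8.** *On maps between Dedekind complete flows, such as partial real functions, the validity of each formula is equivalent to a first-order sentence.*

*Proof.* Every cut of such a flow is empty, the whole flow, $a{\downarrow}$ or $a{\downarrow^*}$. So realising a diagram is a first-order property, and Lemma 3.7 applies. ∎

**Corollary 3.9.** *Suppose $\mathcal P$ is preserved when $f$ is extended and the flows are kept fixed. Then $\mathcal P$ is definable in multiflow frames if and only if it is definable in minimal frames.*

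*Proof.* One direction is trivial. For the other, let $\mathcal P$ be given by omitting diagrams. For each such diagram $D$, strengthen $\delta_D$ by the conjuncts $\mathsf E\Diamond\kappa\to\mathsf{TE}\kappa$, where $\kappa$ ranges over the complete conjunctions of literals in its target variables. These conjuncts hold in every map.

In a fan satisfying the strengthened formula, every value of $g$ occurs in every $B_j$. So each $f_j$ extends to a function $f'$ with $\operatorname{val}\circ f'=g$. As in Lemma 3.5(3), $f'$ realises $D$. Hence $f'$ lacks $\mathcal P$, and so does $f_j$. The proof of Lemma 3.6 applies unchanged to the strengthened formulas, and the negations of their selected versions define $\mathcal P$. ∎

The hypothesis holds for totality and surjectivity, the two positive multiflow cases in [3]. It also holds for every property that implies totality. For example, being total and continuous is definable in multiflow frames under the strict reading.

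## 4 Definability of First-Order Functional Properties

### 4.1 The classification theorem

Let $\mathbb K$ be one of $\mathbb K_{\min}$, $\mathbb K_{\mathrm{UD}}$ and $\mathbb K_{\mathrm{all}}$.

**Definition 4.1.** A diagram is *forbidden for $\mathcal P$ in $\mathbb K$* if no fan in $\mathbb K$ that has $\mathcal P$ accepts it.

In the first two classes, by Lemma 3.5, this just says that no map with $\mathcal P$ realises the diagram.

**Theorem 4.2 (Main Classification Theorem).** *Over linear orders, under either reading, the following are equivalent for every first-order functional property $\mathcal P$.*

1. *$\mathcal P$ is definable in $\mathbb K$.*
2. *$\mathcal P$ is definable in $\mathbb K$ by a single formula.*
3. *There are finitely many diagrams $D_1,\dots,D_n$ forbidden for $\mathcal P$ in $\mathbb K$, and tuples $\bar\theta_1,\dots,\bar\theta_n$ of first-order formulas, such that every map without $\mathcal P$ realises some $D_i$ by cuts defined by $\bar\theta_i$ with suitable parameters.*

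*In case (3), the formula $\bigwedge_i\neg\delta^s_{D_i}$ defines $\mathcal P$ in $\mathbb K$.*

By Theorem 3.2, the case $\mathbb K_{\min}$ also settles the indexed semantics, with one schema in place of one formula. The substance of the theorem is the implication from (1) to (3), which needs Lemmas 4.3–4.6.

### 4.2 Eliminating undefinable cuts

Call a subset of a flow in a map *internal* if it is first-order definable in that map with parameters, and *external* otherwise. An *internal region* is a Boolean combination of internal cuts. If $c$ is an external cut, then both $c^-$ and $c^+$ are limits.

**Lemma 4.3 (Separating cofinalities).** *Every countable map has an elementary extension $\mathfrak M$ in which:*

1. *at a limit of an internal cut, every intersection of countably many neighbourhoods contains a neighbourhood;*
2. *every external cut has a countable cofinal subset, and its complement has a countable coinitial subset.*

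The proof is in Appendix A.2.

Consider a true condition (C6) or (C7) at a limit of an internal cut. Say that it has *internal witnesses* if it remains true when $S$ and $R$ are replaced by some internal regions $S'\subseteq S$ and $R'\supseteq R$.

**Lemma 4.4.** *In a map $\mathfrak M$ as in Lemma 4.3, every true condition (C6) or (C7) at a limit of an internal cut has internal witnesses, whatever cuts its regions involve.*

*Proof.* Let $Z$ be any region, written as the union of its finitely many maximal intervals. By Lemma 4.3(2), each external end of these intervals can be approximated from inside by a countable sequence of points. This gives internal regions $Z_0\subseteq Z_1\subseteq\cdots$ with union $Z$.

We claim that every internal set $X\subseteq Z$ lies in some $Z_i$. Otherwise $X$ approaches an external end $c$ of one of the maximal intervals from inside. Say that $c$ is a right end, the other case being symmetric. Choose $b$ in the interval of the complement of $Z$ that immediately follows $c$. Then $c=(X\cap b{\downarrow}){\downarrow}$, so $c$ is internal, a contradiction.

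Apply this construction to $S$ and to the complement of $R$. We obtain internal regions $S_i$ increasing to $S$ and $R_i$ decreasing to $R$. Put $Y_i=S_i\setminus f(R_i)$. If $y\in S\setminus f(R)$, the fibre $f^{-1}(y)$ is internal and disjoint from $R$. By the claim it is disjoint from some $R_i$. Hence the sets $Y_i$ increase to $S\setminus f(R)$.

Suppose (C6) failed for every pair $S_i,R_i$. Choose neighbourhoods $N_i$ with $|f(N_i)\cap Y_i|<k$. By Lemma 4.3(1), some neighbourhood $N$ is contained in all of them. Then $|f(N)\cap Y_i|<k$ for all $i$. Therefore $|f(N)\cap(S\setminus f(R))|<k$, a contradiction. For (C7), use $N$ in place of $f(N)$. ∎

We use two standard facts about structures in a finite language [8, §2.4]. First, every consistent theory has an at most countable recursively saturated model. Second, in such a model, finite tuples of the same type are conjugate under an automorphism. Reducts of recursively saturated structures are recursively saturated.

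**Lemma 4.5 (General position).** *Let $(\mathfrak m,\bar p,\bar c)$ be a countable recursively saturated expansion of a map by finitely many points and cuts. Let $\mathcal N$ be a countable set of cuts of $\mathfrak m$. Then some automorphism $\tau$ of $\mathfrak m$ fixes $\bar p$ and satisfies $\tau(c)\notin\mathcal N$ for every external $c$ in $\bar c$.*

*Proof.* Let $c$ in $\bar c$ be external, and let $\bar q$ be a finite tuple containing $\bar p$. Consider the recursive type stating that $x\in c$, that $x'\notin c$, and that $x,x'$ satisfy the same formulas over $\bar q$ in the language of maps. It is finitely satisfiable, since otherwise $c$ would be a Boolean combination of finitely many internal sets. So it is realised. Hence some automorphism of $\mathfrak m$ fixes $\bar q$ and moves $c$.

Give $\operatorname{Aut}(\mathfrak m,\bar p)$ the topology of pointwise convergence, which makes it a Polish group. The stabiliser of $c$ is a closed subgroup. We have just shown that it contains no neighbourhood of the identity, so it is nowhere dense. For $\nu\in\mathcal N$, the set $\{\tau\mid\tau(c)=\nu\}$ is empty or a coset of this stabiliser. By Baire's theorem, these countably many sets do not cover the group. ∎

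Let $\Delta(\mathfrak m)$ have one symbol for each internal cut of $\mathfrak m$, and contain all conditions true of these cuts. Suppose a bundle $\mathfrak n$ satisfies $\Delta(\mathfrak m)$. By (C1), its interpretation gives a Boolean homomorphism $Z\mapsto Z^{\mathfrak n}$ on the internal regions of each sort.

The *position* of a point $z$ of $\mathfrak n$ is the following cut of the corresponding flow of $\mathfrak m$:
$$\operatorname{pos}(z)=\{a\mid z\notin(a{\downarrow})^{\mathfrak n}\}.$$

**Lemma 4.6 (Extension).** *Let $\mathfrak n$ satisfy $\Delta(\mathfrak m)$, and let the cuts $\bar c$ realise $D$ in $\mathfrak m$. Suppose that:*

1. *no external member of $\bar c$ is the position of a point of $\mathfrak n$;*
2. *every condition (C6) or (C7) of $D$ at a limit of an internal cut has internal witnesses.*

*Then $\mathfrak n$ strongly realises $D$.*

*Proof.* For a region $Z$ over the internal cuts together with $\bar c$, define
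$$Z^{\mathfrak n}=\bigcup\{Y^{\mathfrak n}\mid Y\subseteq Z\text{ is an internal region}\}.$$
This agrees with the given interpretation on internal regions.

Let $c$ in $\bar c$ be external, and let $z$ be a point of $\mathfrak n$ of the same sort. By assumption, $\operatorname{pos}(z)\ne c$. If $a\in c\setminus\operatorname{pos}(z)$, then $z\in(a{\downarrow})^{\mathfrak n}$ and $a{\downarrow}\subseteq c$. If $a\in\operatorname{pos}(z)\setminus c$, then $z\in(a{\uparrow^*})^{\mathfrak n}$ and $a{\uparrow^*}$ is disjoint from $c$.

Taking finite intersections, for every $z$ and $Z$ we find an internal region $Y$ with $z\in Y^{\mathfrak n}$ that is contained in $Z$ or disjoint from it. Both cannot happen for the same $z$, because disjoint internal regions have disjoint interpretations. Hence $Z\mapsto Z^{\mathfrak n}$ is a Boolean homomorphism. Moreover, for external $c$ in $\bar c$,
$$c^{\mathfrak n}=\bigcup_{a\in c}(a{\downarrow})^{\mathfrak n},\qquad\text{and its complement is}\quad\bigcup_{a\notin c}(a{\uparrow^*})^{\mathfrak n}.\tag{$*$}$$
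So $c^{\mathfrak n}$ is a cut in each corresponding flow. We interpret the symbols of $D$ by the cuts $c^{\mathfrak n}$.

*Conditions (C1)–(C4).* These transfer for all the regions just considered, whether or not they occur in $D$. An empty region has empty interpretation. A nonempty region contains a singleton, which is an internal region, so its interpretation meets each corresponding flow. A region with at most one point is itself internal.

A failure of (C3) or (C4) in $\mathfrak n$ is witnessed by finitely many points and values. It would therefore be a failure for internal subregions, contrary to $\Delta(\mathfrak m)$.

*Conditions (C5)–(C7) at an internal cut.* Condition (C5) belongs to $\Delta(\mathfrak m)$. So do (C6) and (C7) with their internal witnesses $S',R'$, and in the case of (C7) this holds for every $k$. It remains to note that
$$S'^{\,\mathfrak n}\setminus g(R'^{\,\mathfrak n})\subseteq S^{\mathfrak n}\setminus g(R^{\mathfrak n}).$$

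*Conditions (C5)–(C7) at an external cut.* By $(*)$ and (C1), $e$ is a limit in each corresponding flow of $\mathfrak n$. Each of its neighbourhoods there contains the part of $N^{\mathfrak n}$ in that flow, for some neighbourhood $N$ in $\mathfrak m$. We copy the witnesses from $N$, using (C1)–(C4):

- If $x\notin\operatorname{Dom}f$, then no point of the nonempty set $\{x\}^{\mathfrak n}$ has an image.
- If $f(x)=y$, then $g$ is defined on $\{x\}^{\mathfrak n}$ and sends it into $\{y\}^{\mathfrak n}$.
- If $y\in S\setminus f(R)$, then $\{y\}^{\mathfrak n}\subseteq S^{\mathfrak n}\setminus g(R^{\mathfrak n})$.

The sets $\{y\}^{\mathfrak n}$ are pairwise disjoint sets of values, each represented in every target flow. Thus (C5) and (C6) hold in $\mathfrak n$, and (C7) holds for every $k$. ∎

*Proof of Theorem 4.2.* The implication from (2) to (1) is trivial.

Assume (3). If $\Sigma\in\mathbb K$ has $\mathcal P$, then each of its fans lies in $\mathbb K$ and has $\mathcal P$, so accepts no $D_i$. If some function of $\Sigma$ lacks $\mathcal P$, it realises some $D_i$, and hence accepts it. By Lemma 3.6, $\bigwedge_i\neg\delta_{D_i}^s$ defines $\mathcal P$. This proves (2).

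Now let $\Gamma$ define $\mathcal P$ in $\mathbb K$, and suppose that (3) fails. Let $\Theta$ be the first-order theory of maps consisting of:

- the negation of $\mathcal P$;
- for each forbidden diagram $D$ and each tuple $\bar\theta$ of formulas, the sentence saying that no parameters make $\bar\theta$ define cuts realising $D$.

Since (3) fails, $\Theta$ is consistent by compactness.

*Step 1: obtain internal witnesses.* Take a model $\mathfrak M$ of $\Theta$ as in Lemma 4.3. It belongs to $\mathbb K$ and lacks $\mathcal P$, so it refutes some $\gamma\in\Gamma$. By Lemma 3.7, some cuts $\bar c$ of $\mathfrak M$ realise a diagram $D\in\mathcal D_{\neg\gamma}$.

By Lemma 4.4, choose internal witnesses for the conditions (C6) and (C7) of $D$ at internal cuts. Let $\bar p$ be a finite tuple of parameters defining the internal members of $\bar c$ and the cuts used in these witnesses.

*Step 2: return to a countable model.* Take a countable recursively saturated structure elementarily equivalent to $(\mathfrak M,\bar p,\bar c)$, and denote it by $(\mathfrak m,\bar p,\bar c)$. Then $\mathfrak m\models\Theta$, the cuts $\bar c$ realise $D$, and the same formulas over $\bar p$ give the internal members of $\bar c$ and the witnesses.

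The other members of $\bar c$ remain external. Indeed, for each formula, it is a first-order statement that no parameters make it define a given member of $\bar c$.

*Step 3: construct a fan with $\mathcal P$.* Every diagram $D'\subseteq\Delta(\mathfrak m)$ is realised in $\mathfrak m$ by internal cuts. Since $\mathfrak m\models\Theta$, it is not forbidden. Hence some fan in $\mathbb K$ with $\mathcal P$ accepts $D'$.

Regard fans as structures with three sorts: source points, target points, and indices $j$. The fans in $\mathbb K$ with $\mathcal P$ are then the models of one first-order sentence. With unary predicates for the propositional variables, each $\delta_{D'}$ also becomes a first-order sentence.

The set $\Delta(\mathfrak m)$ is countable. By compactness and the Löwenheim–Skolem theorem, there is a countable fan in $\mathbb K$ with $\mathcal P$ on which one valuation satisfies all the $\delta_{D'}$. By Lemma 3.5(2), it carries a bundle $\mathfrak n$ satisfying $\Delta(\mathfrak m)$.

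*Step 4: move the cuts.* The points of $\mathfrak n$ have countably many positions. By Lemma 4.5, an automorphism $\tau$ of $\mathfrak m$ fixing $\bar p$ moves the external members of $\bar c$ off these positions. It fixes the internal members of $\bar c$ and the witnesses. So $\tau(\bar c)$ satisfies the hypotheses of Lemma 4.6, and $\mathfrak n$ strongly realises $D$.

By Lemma 3.7, the fan underlying $\mathfrak n$ refutes $\gamma$. But it lies in $\mathbb K$ and has $\mathcal P$, so it validates $\Gamma$. This contradiction proves (3). ∎

**Remark.** The theorem cannot be simplified in either of the following ways.

(i) The first-order hypothesis cannot be dropped. Under the strict reading, "$\operatorname{Dom}f$ is infinite" is given by omitting one diagram for each finite size. No finite set of diagrams gives it. Otherwise the total map from a sufficiently long finite order to a single point would realise one of them with a source block of at least two points. Enlarging that block to an infinite one preserves all the conditions.

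(ii) Internal cuts cannot be replaced by cuts at points. The property "$\operatorname{Dom}f$ is not a cut with two limits" is given by omitting one diagram. It fails for the constant function on $\omega+\omega^*$ with domain $\omega$ and a one-point target. Inserting a point between $\omega$ and $\omega^*$ restores the property. It also preserves every diagram realised using only cuts $a{\downarrow}$ and $a{\downarrow^*}$.

### 4.3 The complexity of definability

**Theorem 4.7.** *Over linear orders, for either reading and each of the minimal, U-Dom, indexed and multiflow semantics, the set of first-order sentences expressing definable functional properties is $\Sigma^0_1$-complete. There is an algorithm that halts exactly on these sentences and returns a defining formula, or a defining schema in the indexed case.*

*Proof.* By Theorem 3.2, it suffices to treat the three classes $\mathbb K$.

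*Upper bound.* As in Step 3 above, the statement that $D$ is forbidden is the validity of a first-order sentence computable from $D$ and the given sentence. For given $D_i$ and $\bar\theta_i$, so is the remaining requirement of Theorem 4.2(3). Search through all finite lists of diagrams and formulas, together with proofs of these sentences. The search succeeds exactly when $\mathcal P$ is definable, and it then returns $\bigwedge_i\neg\delta^s_{D_i}$.

*Lower bound.* Unsatisfiability of first-order sentences $\chi$ with one binary relation $Q$ is $\Sigma^0_1$-complete. Translate $\chi$ into a sentence $\chi'$ about maps. Its variables range over the target, and $Q(y,y')$ is read as follows: there is a source point $x$ with an immediate successor $x'$ such that $f(x)=y$ and $f(x')=y'$.

A map satisfying $\chi'$ yields a model of $\chi$. Conversely, take a countable model of $\chi$ and order it linearly to form the target. For the source, concatenate one three-point interval for each pair in $Q$. Send its first two points to the members of the pair, and leave the third outside the domain. Append a final point with an arbitrary image. This map satisfies $\chi'$.

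Let $\mathcal P_\chi$ say that the range has an upper bound and that, for some $a$ and $b$, the substructure on $a{\downarrow^*}$ and $b{\downarrow^*}$ is a map satisfying $\chi'$. If $\chi$ is unsatisfiable, then $\mathcal P_\chi$ is empty and is defined by $\Box\bot$.

Otherwise, take $(A,B,f)\models\chi'$, and extend $f$ to $f^+\colon A+\omega\rightharpoonup B+\omega$ by the identity on $\omega$. The map $(A+\omega,B+\omega,f^+)$ lacks $\mathcal P_\chi$, while $(A+\omega,B+\omega+\omega,f^+)$ has it. By Example 3.4, the second realises every diagram realised by the first. So $\mathcal P_\chi$ is undefinable in minimal frames, and hence in the larger classes. ∎

## 5 Conclusions and Future Work

The table summarises the results, all of which concern linear orders and hold under both readings.

| | Minimal, U-Dom, indexed | Multiflow |
|---|---|---|
| Arbitrary properties | Definable iff given by omitting diagrams | The same, for properties preserved under extending $f$ |
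| First-order properties | Criterion of Theorem 4.2; one formula or schema suffices | Criterion of Theorem 4.2; one formula suffices |
| Definability of first-order properties | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete |

For first-order properties, the effect of functional multiplicity identified in [3] enters the criterion at one place. In multiflow frames a diagram must be excluded by all fans of functions with the property. In the other semantics it need only be excluded by each such function separately.

Three questions remain. The first is to find a normal form for arbitrary properties definable in multiflow frames, beyond Corollary 3.9. The second is whether definability becomes decidable for natural subclasses, such as first-order properties of monotone functions. The third is how far linearity can be weakened. Our argument uses the fact that the cuts of a flow form a chain, and orders of bounded width are a natural next case.

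## Appendix

### A.1 Proof of Lemma 2.1

A chain with a finite member has a least member. There are at most $K$ such chains, and their least members have at least $K$ elements. Choose distinct representatives of these least members, and use the singletons as the sets $W_i$.

For each other chain we find a set $E_i\subseteq\bigcup\mathcal C_i$, of infinite regular cardinality $\kappa_i$, such that every subset of $E_i$ of size $\kappa_i$ meets all members of $\mathcal C_i$. If $\bigcap\mathcal C_i$ is infinite, take a countably infinite subset of it. Otherwise the chain has no least member. Choose a strictly decreasing coinitial sequence $(C_\alpha)_{\alpha<\kappa_i}$ of regular length, and take one point from each $C_\alpha\setminus C_{\alpha+1}$.

Remove from $E_i$ the finitely many representatives and all the sets $E_j$ with $\kappa_j<\kappa_i$. Since $I$ is countable and $\kappa_i$ is regular, its size is unchanged. Finally, for each $\kappa$, the countably many remaining sets of size $\kappa$ have pairwise disjoint subsets of size $\kappa$. To obtain them, choose fresh points by a recursion of length $\kappa$ that visits each set $\kappa$ times. ∎

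### A.2 Proof of Lemma 4.3

**Claim.** *Let $\mathfrak m$ be a countable map, and let $e$ be a limit of an internal cut. There is a countable $\mathfrak m'\succ\mathfrak m$ such that:*

- *some point of $\mathfrak m'$ lies in every neighbourhood of $e$ determined by a point of $\mathfrak m$;*
- *the trace on $\mathfrak m$ of every internal cut of $\mathfrak m'$ is internal in $\mathfrak m$.*

*Proof of the Claim.* A *base* is a nonempty, downward directed family $\{X_p\mid p\in\Pi\}$ of nonempty sets of tuples of fixed length and sorts. We require both $\Pi$ and the relation $\bar x\in X_p$ to be definable in $\mathfrak m$ with parameters. A base *forces* a formula with parameters if the formula holds throughout one of its members.

Start with the base of neighbourhoods of $e$, in a variable $x_0$. Each of the following operations produces a base and preserves all forced formulas.

1. *Deciding $\chi(\bar x)$.* If $\chi$ is satisfied somewhere in every member, intersect all members with the set it defines. Otherwise $\neg\chi$ is already forced.

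2. *Adding a witness.* If $\exists y\,\chi(\bar x,y)$ is forced, add a variable $y$ and replace each $X$ by $\{(\bar x,y)\mid\bar x\in X,\ \chi(\bar x,y)\}$. These sets are nonempty by directedness.

3. *Fixing a trace.* Given $\theta(y,\bar x)$, let $c_{\bar x}$ be the downward closure of the set it defines. Put
$$d=\{a\mid\text{the formula }a\in c_{\bar x}\text{ is forced}\}.$$
This is a cut, and it is internal because the base is definable. If $d$ is not the whole flow, replace the base by the family
$$X\cap\{\bar x\mid a\notin c_{\bar x}\}\qquad(X\text{ in the base},\ a\notin d).$$
Its members are nonempty by the definition of $d$. It is directed because the sets $\{\bar x\mid a\notin c_{\bar x}\}$ form a chain. Now $a\in c_{\bar x}$ is forced for $a\in d$, and $a\notin c_{\bar x}$ is forced for $a\notin d$.

Perform $\omega$ steps, arranging that every applicable task in the variables introduced is eventually treated. The forced formulas form a complete, finitely satisfiable type over $\mathfrak m$ that contains witnesses for its existential formulas. By the Tarski–Vaught test, a realisation of this type enumerates a countable elementary extension $\mathfrak m'$. The point $x_0$ gives the first assertion. Every internal cut of $\mathfrak m'$ has the form $c_{\bar x}$, so operation 3 gives the second. This proves the Claim.

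Starting from the given map, form a continuous elementary chain $(\mathfrak m_\alpha)_{\alpha<\omega_1}$ of countable maps, applying the Claim at successor steps. Arrange that every limit of an internal cut that appears is treated unboundedly often. If there are no such limits, take a constant chain. Let $\mathfrak M$ be the union.

For $\alpha\le\beta$, every internal cut of $\mathfrak m_\beta$ has internal trace on $\mathfrak m_\alpha$. This follows by induction on $\beta$. At successor stages use the Claim. At limit stages the parameters already occur at an earlier stage, and elementarity applies.

For (1), countably many neighbourhoods are determined by points of a single $\mathfrak m_\alpha$. A later step adds a point lying in all of them. This point determines a neighbourhood contained in their intersection.

For (2), suppose that a cut $c$ of $\mathfrak M$ has no countable cofinal subset. For each $\alpha$, choose $a\in c$ above $c\cap\mathfrak m_\alpha$. Then $c\cap\mathfrak m_\alpha$ is the trace of $a{\downarrow}$, so it is internal in $\mathfrak m_\alpha$.

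For limit $\alpha$, the parameters of its definition lie in an earlier model. By Fodor's lemma and the countability of each model, one formula with fixed parameters defines $c\cap\mathfrak m_\alpha$ in $\mathfrak m_\alpha$ for unboundedly many $\alpha$. By elementarity it defines $c$ in $\mathfrak M$, so $c$ is internal. The argument for the complement is symmetric. ∎
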